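# The Critical Order of a Feature Distribution: A Strict Hierarchy for Beating the Minimax Regression Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor corrections improve nearest neighbor regression when the target has an extra derivative. We ask when a gain is possible without one. Consider regression on the $d$-dimensional torus with Gaussian noise and a target whose derivatives of integer order $m$ are bounded. An estimator *beats the rate* if, for every such target, its error at a random query is of smaller order than the local minimax rate. We show that this is possible only if the feature distribution is absolutely continuous with respect to a tensor-valued measure whose $m$-fold divergence vanishes. If the masses of balls vary at most like a small power of their relative distance, the condition is also sufficient, and one estimator succeeds without knowing the distribution. Each such distribution therefore has a critical order, below which no method beats the rate and from which on this estimator does. For $d\ge2$, every value $1,2,\dots,\infty$ occurs, even among distributions that look uniform at small scales.

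## 1. Introduction

K-nearest neighbors (KNN) regression treats the target as locally constant. Nader, Sixt and Landgraf (2022) proposed Differential Nearest Neighbors Regression (DNNR), which averages estimated Taylor expansions instead, and compared the two error bounds for a general feature distribution. Their proof uses a Lipschitz gradient, whereas the KNN bound needs only a Lipschitz target. This leaves open whether differential information helps *at equal smoothness*.

The question arises at every order. A function with bounded $m$-th derivatives has a Taylor expansion of order $m$ at Lebesgue-almost every point, yet the minimax rate is already attained with order $m-1$. For which feature distributions can the last order be turned into a lower error?

One might expect the answer to be the same for all $m$, because the derivatives of order $m-1$ are just Lipschitz functions. One might also expect it to be decided by the shape of small neighborhoods, such as the conditioning of the least-squares problems in DNNR. Both expectations fail. For regression on the torus with Gaussian noise, we prove the following:

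- Every feature distribution $\mu$ has a critical order $m^*(\mu)$, defined by a linear differential equation. Below this order no estimator beats the rate, even if it knows $\mu$ (Theorem 1a).
- If $\mu$ varies moderately, one estimator beats the rate at each order $m\ge m^*(\mu)$. Its only inputs are $m$ and the data (Theorem 1b).
- The gain does not require a Taylor expansion of order $m$. If $\mu$ is doubling and $m\ge m^*(\mu)$, then near almost every query, every target asymptotically solves a differential equation whose operator depends only on $\mu$ and the query (Lemma 1).
- For $d\ge2$ the hierarchy is strict. We compute the critical order for a family of locally uniform distributions, and all values occur. In particular, there are independent features for which the rate can be beaten at second order but not at first order (Theorem 2).

## 2. Related Work

**Local regression.** Minimax rates go back to Stone (1982). Rates that depend on the local mass of the distribution were studied by Gaïffas (2005) and, for KNN, by Kpotufe (2011). In these lower bounds the hard function changes with the sample size.

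**Fixed targets.** Brown, Low and Zhao (1997) showed that in some nonparametric problems an estimator can be superefficient at every parameter. Antos, Györfi and Kohler (2000) proved lower bounds for a fixed regression function that match the minimax rate up to an arbitrarily slowly vanishing factor. We use their device of placing random bumps on a sequence of scales. Our question is when that factor can be removed.

**Differentiability with respect to a measure.** The first-order theory is governed by curves. Divergence-free vector measures decompose into curves (Smirnov, 1993). Such decompositions determine the directions in which all Lipschitz functions are differentiable (Alberti and Marchese, 2016), and full differentiability forces absolute continuity (De Philippis and Rindler, 2016). In the absence of curves, Lipschitz functions can be flattened (Bate, 2020; Aliaga et al., 2022). Our Lemma 5 is a higher-order counterpart of this flattening, proved by duality. Merlo (2026) relates affine approximation of Lipschitz functions to rectifiability. The main content of our results lies at orders $m\ge2$, where curves no longer give the answer.

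**Borrowed tools.** Divergence and double-divergence constraints were used to define derivatives on measures by Bouchitté, Buttazzo and Seppecher (1997) and Bouchitté and Fragalà (2003). Closability of differential operators is studied by Alberti, Bate and Marchese (2025). The pairing in Appendix B is in the spirit of Anzellotti (1983). Our examples are Riesz products, and the argument for their singularity is classical (Zygmund, 1959).

## 3. Method

**Notation.** Let $\mu$ be a Borel probability measure on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $B(x,r)$ be the closed ball. Functions and measures are lifted periodically to $\mathbb R^d$ when convenient. We observe
$$Y_i=f(X_i)+\sigma Z_i,\qquad i=1,\dots,n,$$
where $\sigma>0$, and the $X_i\sim\mu$, the $Z_i\sim\mathcal N(0,1)$ and the query $X\sim\mu$ are independent.

For an integer $m\ge1$, let $W^m$ be the class of functions whose derivatives of order $m-1$ are Lipschitz. Write $D^mf=(\partial^\alpha f)_{|\alpha|=m}\in\mathbb R^N$ and $L=\|D^mf\|_\infty$. We identify $P\in\mathbb R^N$ with the homogeneous polynomial $P(\xi)=\sum_\alpha P_\alpha\xi^\alpha$, so that $P(D)f=P\cdot D^mf$.

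**The rate.** Bias and variance balance at the radius
$$h_n(x)=\inf\{h>0:\ n\,\mu(B(x,h))\,h^{2m}\ge1\}.$$
The local minimax rate is $h_n(x)^m$. For the uniform distribution it has order $n^{-m/(2m+d)}$, and for $m=1$ it is the usual KNN bound. A sequence of estimators $\hat f_n$ **beats the rate at order $m$** if
$$\frac{|\hat f_n(X)-f(X)|}{h_n(X)^m}\longrightarrow0\quad\text{in probability, for every }f\in W^m .$$

**Local fits.** Split the data into two halves. For a dyadic cube $Q$, let $\#Q$ count the features of the first half in $Q$. Let $\hat h(x)$ be the smallest side length $r$ of a dyadic cube $Q\ni x$ with $\#Q\cdot r^{2m}\ge1$. On each dyadic cube of side $r$, fit a polynomial of degree less than $m$ to the first half by least squares, breaking ties by a fixed rule. Call the resulting piecewise polynomial $\tilde f_r$. The base estimate is $\tilde f(x)=\tilde f_{\hat h(x)}(x)$.

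**Signed averaging.** A *kernel* is a real Schwartz function $K$ on $\mathbb R^d$ with integral one whose moments of orders $1,\dots,m-1$ vanish. Fix a countable set $\mathcal K$ of compactly supported kernels that is dense among all kernels in the Schwartz topology. For $l\in\mathbb N$ and $K\in\mathcal K$, put
$$\hat f_{l,K}(x)=\int K(y)\,\tilde f_{2^{-l}\hat h(x)}\big(x+\hat h(x)y\big)\,dy .$$
Like DNNR, this averages local expansions from around the query. The weights may be negative, and their shape is learned.

**Selection.** A *schedule* $\pi$ assigns a pair $(l,K)$ to each cube of a finite dyadic partition. Put $\hat f_\pi(x)=\hat f_{\pi(x)}(x)$, and fix an enumeration of the countably many schedules.

> **Algorithm 1.** Input: the data and the order $m$.
>
> 1. From the first half, compute $\hat h$, $\tilde f$, and $\hat f_\pi$ for the first $\lceil\log n\rceil$ schedules.
> 2. Let $u_\pi$ be $(\hat f_\pi-\tilde f)/\hat h^m$, clipped to $[-\log n,\log n]$.
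> 3. On the second half, compute $V_i=(Y_i-\tilde f(X_i))/\hat h(X_i)^m$.
> 4. Choose $\hat\pi$ to minimize $\sum_i(V_i-u_\pi(X_i))^2$.
> 5. Return $\hat f_n=\tilde f+\hat h^m u_{\hat\pi}$.

## 4. Theoretical Analysis

Borrowing a term from mechanics, we call a finite $\mathbb R^N$-valued measure $M$ on $\mathbb T^d$ a **self-stress of order $m$** if $\sum_{|\alpha|=m}\partial^\alpha M_\alpha=0$, that is,
$$\int D^m\varphi\cdot dM=0\qquad\text{for all }\varphi\in C^\infty(\mathbb T^d).$$
The **critical order** $m^*(\mu)$ is the least $m\ge1$ for which some self-stress of order $m$ satisfies $\mu\ll|M|$. It is $\infty$ if there is no such $m$. Moving each component $M_\alpha$ to the index $\alpha+e_1$ raises the order by one and preserves $|M|$. Hence such a self-stress exists exactly when $m\ge m^*(\mu)$.

We call $\mu$ *doubling* if $\mu(B(x,2r))\le C\mu(B(x,r))$ for all $x\in\mathbb T^d$ and $r>0$. In Appendix B we prove:

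**Lemma 1 (local differential equation).** *Let $\mu$ be doubling and $m\ge m^*(\mu)$. There are nonzero homogeneous polynomials $P_x$ of degree $m$ with the following property. For every $f\in W^m$ and $\mu$-almost every $x$, there is a number $c_x$ such that*
$$\lim_{r\to0}\int\psi(y)\,(P_x(D)f)(x+ry)\,dy=c_x\int\psi\qquad\text{for all }\psi\in L^1(\mathbb R^d).$$

Thus, up to a polynomial, the magnified target contains only frequencies near the cone $\{P_x=0\}$. The cone has volume zero, so a filter that keeps only these frequencies can remove most of the noise. The filter reaches far from the query, so we need to control how quickly the data thin out.

**Assumption Moderate Variation ($\mathbf A_a$).** For the exponent $a>0$ there is a constant $C_0$ such that
$$\mu(B(x,r))\le C_0\,(1+|x-y|/r)^a\,\mu(B(y,r))\qquad\text{for all }x,y\in\mathbb T^d,\ r>0 .$$

This implies that $\mu$ is doubling. It does not require a density. Appendices C and D prove the main result.

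**Theorem 1 (when the rate can be beaten).**

*(a) Let $\mu$ be arbitrary and $m<m^*(\mu)$. There is $c>0$ such that for every sequence of estimators, which may depend on $\mu$ and $\sigma$, some $f\in W^m$ with $\|D^mf\|_\infty\le1$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb P\big(|\hat f_n(X)-f(X)|\ge c\,h_n(X)^m\big)\ge c .$$

*(b) Let $\mu$ satisfy $\mathbf A_a$ with $a<2m/(2m+d-1)$, and let $m\ge m^*(\mu)$. Then for every $f\in W^m$, Algorithm 1 satisfies*
$$\int\frac{(\hat f_n-f)^2}{h_n^{2m}}\,d\mu\longrightarrow0\quad\text{in probability}.$$

*In particular, under $\mathbf A_a$ with $a<2/(d+1)$, the rate can be beaten at order $m$ if and only if $m\ge m^*(\mu)$.*

We next compute critical orders. For a nonempty set $\Omega\subset\mathbb Z^d\setminus\{0\}$, let $\deg\Omega$ be the least degree of a nonzero real homogeneous polynomial vanishing on $\Omega$, or $\infty$ if there is none. Call $\mu$ *locally uniform* if, as $r\to0$, the measures $\mu(x+r\,\cdot)/\mu(B(x,r))$ converge vaguely to a multiple of Lebesgue measure, uniformly in $x$. Appendix E proves:

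**Theorem 2 (strict hierarchy).** *Let $\Omega\subset\mathbb Z^d\setminus\{0\}$ be nonempty.*

*(a) If $\omega\cdot X \bmod 1$ has a law singular to Lebesgue measure for every $\omega\in\Omega$, then $m^*(\mu)\ge\deg\Omega$.*

*(b) Some $\mu$ with this property is locally uniform, satisfies $\mathbf A_a$ for every $a>0$, and has $m^*(\mu)=\deg\Omega$.*

*Consequently, for $d\ge2$ and each $m_0\in\{1,2,\dots,\infty\}$, there is a locally uniform distribution under which the rate can be beaten exactly at the orders $m\ge m_0$.*

## 5. Application of the Theorems

**Densities.** A constant vector times Lebesgue measure is a self-stress, so every distribution with a density has critical order one. If the density is bounded above and away from zero, Algorithm 1 beats the rate at every order.

**One feature.** On the circle, every self-stress is a multiple of Lebesgue measure. The critical order is therefore $1$ if $\mu$ has a density and $\infty$ otherwise. The hierarchy needs at least two features.

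**Independent features.** Take $d=2$ and $\Omega=\{e_1,e_2\}$. The distribution constructed for Theorem 2(b) is then a product, and its critical order is $2$. No use of gradients or feature scaling beats the KNN rate on all Lipschitz targets, but the second-order rate can be beaten.

Here $P_x$ is a multiple of $\xi_1\xi_2$ (Appendix E.1). By Lemma 1, at almost every query the second-order magnifications of a target have limits of the form
$$g_1(y_1)+g_2(y_2)+c\,y_1y_2 .$$
Every target in $W^2$ is thus locally additive up to one interaction coefficient.

Its Hessian need not exist. Indeed, $X$ has its first coordinate in a Lebesgue null set, and it is classical that some Lipschitz function is differentiable at no point of a given null set. A primitive of such a function, taken with mean zero, gives a target with no Hessian at almost every query. Second-order DNNR keeps the diagonal of the Hessian. In this example it is the off-diagonal entry that survives, in an averaged sense.

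**Conditioning.** The distributions of Theorem 2(b) all have the same small-scale limit as the uniform distribution. No quantity determined by this limit, such as the limiting Gram matrix of a local fit, can decide whether the rate can be beaten.

## 6. Conclusion, Limitations, and Future Work

**Conclusion.** For moderately varying distributions, a linear differential equation decides whether the minimax rate can be beaten at every target. In dimension at least two, each additional order admits new distributions.

**Limitations.** The gain is a vanishing factor with no stated speed. By Antos et al. (2000), no common speed is possible even for uniform features. Algorithm 1 establishes attainability and is not designed to be efficient. Sufficiency is proved only under moderate variation, which excludes atoms and supports with holes.

**Future Work.** We do not know the sharp range of the exponent $a$, or the right higher-order criterion for distributions with thin support.

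## A. General Properties

For a finite signed or vector measure $T$, we write $\|T\|$ for its total variation and $dT/d\mu$ for the density of its part that is absolutely continuous with respect to $\mu$.

**Differentiation of measures.** With $t=dT/d\mu$, for $\mu$-almost every $x$ we have $|T-t(x)\mu|(B(x,r))=o(\mu(B(x,r)))$ as $r\to0$.

**Tubes around varieties (Wongkew, 1993).** Let $P$ be a nonzero real polynomial on $\mathbb R^d$ and $R>0$. For $0<\eta\le1$, the $\eta$-neighborhood of $\{P=0\}$ meets $B(0,R)$ in volume at most $C(P,R)\,\eta$.

**Bretagnolle–Huber inequality.** For probability measures $\mathbb P_0,\mathbb P_1$ and any event $E$,
$$\mathbb P_0(E)+\mathbb P_1(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P_0,\mathbb P_1)).$$

**Leibniz rule.** The expression
$$\Gamma(\varphi,g)=D^m(\varphi g)-\varphi D^mg$$
involves only derivatives of $g$ of order less than $m$. For smooth $\varphi$, it is therefore continuous in $g\in C^{m-1}$.

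## B. The Local Differential Equation

*Proof of Lemma 1.* Take a self-stress $M$ with $\mu\ll|M|$. Then $P_x=(dM/d\mu)(x)$ is nonzero $\mu$-almost everywhere.

Let $f_t$ be mollifications of $f$. The scalar measures $D^mf_t\cdot M$ have total variation at most $L\|M\|$, so along a sequence $t\to0$ they converge weak-$*$ to a finite measure $S$. Passing to the limit in $\int D^m(\varphi f_t)\cdot dM=0$ gives
$$\int\Gamma(\varphi,f)\cdot dM=-\int\varphi\,dS. \tag{1}$$
If $\varphi$ is supported in a small ball and $q$ is a polynomial of degree less than $m$ on that ball, then $\Gamma(\varphi,q)=D^m(\varphi q)$ integrates to zero against $M$. So (1) also holds with $f-q$ in place of $f$.

**First magnification.** Fix $x$ at which differentiation of measures applies to both $M$ and $S$. Put $P=P_x$ and $c_x=(dS/d\mu)(x)$. Let $q_x$ be the Taylor polynomial of $f$ at $x$ of degree $m-1$, and define
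$$g_r(y)=r^{-m}(f-q_x)(x+ry),\qquad \mu_r(E)=\frac{\mu(x+rE)}{\mu(B(x,r))}.$$
We have $\|D^mg_r\|_\infty\le L$, and the lower derivatives of $g_r$ vanish at the origin. The measures $\mu_r$ have a common doubling constant and give mass one to the unit ball. Hence every sequence $r\to0$ has a subsequence along which $g_r\to g$ in $C^{m-1}_{\rm loc}$ and $\mu_r\to\nu$ vaguely. Here $\|D^mg\|_\infty\le L$, and $\nu$ is a nonzero doubling measure on all of $\mathbb R^d$.

For $\varphi\in C_c^\infty(\mathbb R^d)$, insert $\varphi((\cdot-x)/r)$ into the self-stress equation and into (1) for $f-q_x$. By the choice of $x$ and by doubling, we may replace $M$ by $P\mu$ and $S$ by $c_x\mu$ with errors that vanish after normalization. In the limit,
$$\int P(D)\varphi\,d\nu=0,\qquad \int P\cdot\Gamma(\varphi,g)\,d\nu=-c_x\int\varphi\,d\nu . \tag{2}$$

**Second magnification.** The measure $\nu$ may be singular, so (2) does not yet identify $P(D)g$ as a distribution. However, a doubling measure can be magnified at *every* point.

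By Rademacher's theorem, the derivatives of $g$ of order $m-1$ are differentiable at Lebesgue-almost every $y$. Magnify $(g,\nu)$ at such a point in the same way as before. The identities (2) are preserved by subtracting polynomials of degree less than $m$, by this rescaling, and by limits. Along a subsequence they therefore hold for a pair $(q,\nu')$, where $\nu'\ne0$ and $q$ is the homogeneous polynomial with $D^mq=D^mg(y)$.

Now $P\cdot\Gamma(\varphi,q)=P(D)(\varphi q)-\varphi\,P(D)q$, and the first term integrates to zero against $\nu'$. Thus
$$(P(D)g)(y)\int\varphi\,d\nu'=c_x\int\varphi\,d\nu' .$$
It follows that $P(D)g=c_x$ Lebesgue-almost everywhere.

Finally, the functions $P(D)g_r=(P(D)f)(x+r\,\cdot)$ are uniformly bounded, and along the first subsequence they converge to $c_x$ as distributions. They therefore converge weak-$*$ in $L^\infty$. The limit does not depend on the subsequence. $\square$

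## C. Proof of Theorem 1(b)

Unless stated otherwise, constants may depend on $d,m,\mu,\sigma,L$, but not on $n,x,l,K$. Note that $a<1$.

### C.1 Local fits

For $0<t\le1$, cover $B(x,r)$ by $Ct^{-d}$ balls of radius $tr$ and apply $\mathbf A_a$ to the heaviest one. This gives
$$\mu(B(y,tr))\ge c\,t^{d+a}(1+|x-y|/r)^{-a}\mu(B(x,r)). \tag{3}$$
In particular, $\mu(B(x,r))\ge cr^{d+a}$ for $r\le1$. Comparison with the lightest ball of a packing gives $\mu(B(x,r))\le Cr^{d-a}$. Together with doubling, these bounds yield, uniformly in $x$,
$$n\mu(B(x,h_n))h_n^{2m}\asymp1,\qquad h_n\le Cn^{-c},\qquad (nh_n^{2m})^{-1}\le Cn^{-c}. \tag{4}$$

Let $G_n$ be the event that $\#Q$ is within a factor two of its mean for every dyadic cube with $n\mu(Q)\ge(\log n)^2$. There are $O(n\log n)$ such cubes, so Chernoff's bound gives $\mathbb P(G_n)\to1$. By (3) and (4), for fixed $R$ and large $n$, these include every dyadic cube of side at least $h_n(x)/R$ that meets $B(x,Rh_n(x))$, for every $x$. This covers all cubes used below, once finitely many pairs $(l,K)$ are fixed and $n$ is large.

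Condition on the features of the first half, and assume $G_n$. For the cube $Q\ni x$ of side $r$, the quantity $\#Q\cdot r^{2m}$ is monotone in $r$. By (4) it exceeds one when $r$ is a large constant times $h_n(x)$, and is below one when $r$ is a small constant times $h_n(x)$. Hence $\hat h\asymp h_n$ uniformly.

A polynomial $q$ of degree less than $m$ satisfies $|q|\ge\frac12\sup_Q|q|$ on some dyadic subcube a fixed number of generations below $Q$. By doubling and $G_n$,
$$\sum_{X_i\in Q}q(X_i)^2\ge c\,n\mu(Q)\sup_Qq^2 .$$
For $z\in Q$, write the least-squares fit as $\sum_iw_i(z)Y_i$. Then
$$\sum_iw_i(z)^2=\sup_{q\neq0}\frac{q(z)^2}{\sum_{X_i\in Q}q(X_i)^2}\le\frac{C}{n\mu(Q)},\qquad \sum_i|w_i(z)|\le C .$$
The fit reproduces polynomials of degree less than $m$. So on a cube of side $r$ its error is Gaussian, with
$$|\text{bias}|\le Cr^m,\qquad \text{variance}\le C/(n\mu(Q)). \tag{5}$$

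For a kernel $K$, define
$$\beta_t(K,x)=\sup_{0<r\le t}r^{-m}\Big|\int K(y)f(x+ry)\,dy-f(x)\Big|,\qquad \beta(K,x)=\lim_{t\to0}\beta_t(K,x),$$
$$\Phi(l,K)=2^{-2lm}\|K\|_1^2+2^{la}\int K(y)^2(1+|y|)^a\,dy .$$
Taylor's formula and the moment conditions give
$$\beta_t(K,x)\le C\!\int|K||y|^m,\qquad |\beta(K,x)-\beta(K',x)|\le C\!\int|K-K'||y|^m . \tag{6}$$

**Lemma 2.** *Fix $l$ and $K\in\mathcal K$. For large $n$, on $G_n$ and for all $x$, the conditional mean squared error of $\hat f_{l,K}(x)$ is at most*
$$C\,\hat h(x)^{2m}\big(\beta_{\hat h(x)}(K,x)^2+\Phi(l,K)\big).$$

*Proof.* Write $h=\hat h(x)$. By (5), the bias is at most $h^m(\beta_h(K,x)+C2^{-lm}\|K\|_1)$.

For a cube $Q$ of side $2^{-l}h$, let $Q'=\{y\in\operatorname{supp}K:x+hy\in Q\}$. For large $n$ its volume is at most $2^{-ld}$. Different cubes contribute independent noise. By Minkowski's inequality, (5) and Cauchy–Schwarz, the variance is at most
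$$C\sum_Q\frac{(\int_{Q'}|K|)^2}{n\mu(Q)}\le C\sum_Q\frac{2^{-ld}\int_{Q'}K^2}{n\mu(Q)} .$$
For $y\in Q'$, (3) and (4) give $n\mu(Q)\ge c\,2^{-l(d+a)}(1+|y|)^{-a}h^{-2m}$. Substituting proves the claim. $\square$

### C.2 Filters

**Lemma 3.** *For $\mu$-almost every $x$,*
$$\inf_{l\in\mathbb N,\ K\in\mathcal K}\ \big(\beta(K,x)^2+\Phi(l,K)\big)=0 .$$

*Proof.* By (6) and the density of $\mathcal K$, we may use arbitrary kernels. Fix $x$ as in Lemma 1, put $P=P_x$, and let $\delta>0$. Write $\mathcal FK(\xi)=\int K(y)e^{-iy\cdot\xi}dy$.

Choose a real even $u\in C_c^\infty$ that equals one near the origin. Then $\rho=\mathcal F^{-1}u$ is a kernel. After a dilation, $\int|\rho||y|^m\le\delta$.

The set $\Sigma=\{P=0\}$ is symmetric and contains the origin. Mollifying the indicator of its $2\eta$-neighborhood gives an even function $\chi_\eta$ that equals one within distance $\eta$ of $\Sigma$, vanishes beyond distance $3\eta$, and satisfies $|\partial^\alpha\chi_\eta|\le C_\alpha\eta^{-|\alpha|}$. Let
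$$K_\eta=\mathcal F^{-1}(u\chi_\eta).$$
This is a kernel because $u\chi_\eta=1$ near the origin.

The function $u(1-\chi_\eta)/P(i\xi)$ is smooth, compactly supported and zero near the origin. Its inverse transform $\psi$ is therefore a Schwartz function with $\int\psi=0$ and $P(D)\psi=\rho-K_\eta$. Integration by parts and Lemma 1 give
$$r^{-m}\!\int(\rho-K_\eta)(y)f(x+ry)\,dy=(-1)^m\!\int\psi(y)(P(D)f)(x+ry)\,dy\longrightarrow0 .$$
Hence $\beta(K_\eta,x)=\beta(\rho,x)\le C\delta$ for every $\eta$.

In the rest of the proof, constants may also depend on $u$ and $P$. By the tube bound, the support of $u\chi_\eta$ has volume at most $C\eta$. Plancherel's theorem, applied to its derivatives of order at most $d$, gives
$$\int K_\eta^2\,(1+\eta|y|)^{2d}\,dy\le C\eta .$$
Using Cauchy–Schwarz for the first of the following bounds, we obtain
$$\|K_\eta\|_1^2\le C\eta^{1-d},\qquad \int K_\eta^2(1+|y|)^a\,dy\le C\eta^{1-a}.$$
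Since $a<2m/(2m+d-1)$, we can choose $\kappa$ with $(d-1)/(2m)<\kappa<(1-a)/a$. With $2^l\asymp\eta^{-\kappa}$,
$$\Phi(l,K_\eta)\le C\big(\eta^{2m\kappa+1-d}+\eta^{1-a-a\kappa}\big)\longrightarrow0\qquad(\eta\to0).$$
As $\delta$ was arbitrary, the lemma follows. $\square$

### C.3 Selection

Enumerate the pairs $(l,K)$, and let $R_j(x)=\beta(K,x)^2+\Phi(l,K)$ for the $j$-th pair. Each $R_j$ is bounded. Fix $\delta>0$. By Lemma 3 and dominated convergence, $\int\min_{j\le J}R_j\,d\mu<\delta$ for some $J$.

The $\mu$-averages of each $R_j$ over finer and finer dyadic partitions converge to $R_j$ in $L^1(\mu)$. On each cube of a fine enough partition, choose the $j\le J$ with the smallest average. This gives a schedule $\pi_0$ with $\int R_{\pi_0(x)}(x)\,d\mu(x)<2\delta$.

Let $\|\cdot\|$ be the norm of $L^2(\mu)$, and put
$$e=(f-\tilde f)/\hat h^m,\qquad v=(\hat f_{\pi_0}-\tilde f)/\hat h^m .$$
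Lemma 2 with dominated convergence, and (5) with the Gaussian fourth moment, give respectively
$$\limsup_n\mathbb E\big[1_{G_n}\|v-e\|^2\big]\le C\delta,\qquad \limsup_n\mathbb E\Big[1_{G_n}\!\int e^4d\mu\Big]\le C. \tag{7}$$
Since $|u_{\pi_0}-e|\le|v-e|+(|e|-\log n)_+$, it follows that $\|u_{\pi_0}-e\|\le\|v-e\|+o_{\mathbb P}(1)$.

Now condition on the whole first half. Algorithm 1 minimizes the average of $u_\pi(X_i)^2-2u_\pi(X_i)V_i$ over the second half. This average has mean $\|u_\pi-e\|^2-\|e\|^2$ and variance at most
$$\frac{C(\log n)^4}{n}\Big(1+\|e\|^2+\sup\hat h^{-2m}\Big).$$
By (4) and (7), the expectation of this bound on $G_n$ is $O(n^{-c})$. By Chebyshev's inequality and a union bound, all $\lceil\log n\rceil$ averages are simultaneously within $o_{\mathbb P}(1)$ of their means. For large $n$ the schedule $\pi_0$ is a candidate, so
$$\|u_{\hat\pi}-e\|^2\le2\|v-e\|^2+o_{\mathbb P}(1).$$
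As $\delta$ was arbitrary, (7) and Markov's inequality show that $\|u_{\hat\pi}-e\|\to0$ in probability. Finally, $u_{\hat\pi}-e=(\hat f_n-f)/\hat h^m$, and $\hat h\asymp h_n$ on $G_n$. $\square$

## D. Proof of Theorem 1(a)

Here $\mu$ is arbitrary. To defeat an estimator with one function, we superpose bumps at infinitely many scales without reducing their relative height. The difficulty is to keep the $m$-th derivatives from adding up.

### D.1 Closable measures

A *null sequence* is a sequence of smooth functions $g_j\to0$ uniformly with $\sup_j\|D^mg_j\|_\infty<\infty$. By interpolation, all its derivatives of order less than $m$ tend to zero uniformly. Call a finite $\mathbb R^N$-valued measure $T$ *closable* if $\int D^mg_j\cdot dT\to0$ for every null sequence. Self-stresses are closable.

If $T$ is closable, so is $\chi T$ for every bounded Borel function $\chi$. For smooth $\chi$, this holds because $\chi g_j$ is a null sequence and $\Gamma(\chi,g_j)\to0$ uniformly. The general case follows by approximating $\chi$ in $L^1(|T|)$.

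**Lemma 4.** *If $m<m^*(\mu)$, there is a Borel set $U$ with $\mu(U)>0$ such that every closable measure is singular to $\mu|_U$.*

*Proof.* Choose self-stresses $M_1,M_2,\dots$ of norm at most one such that $A=\bigcup_j\{dM_j/d\mu\ne0\}$ has the largest possible measure. Take independent $t_j$ uniform on $[0,2^{-j}]$. By Fubini's theorem, almost surely the self-stress $\sum_jt_jM_j$ has nonzero density almost everywhere on $A$. Since $m<m^*(\mu)$, the set $U=A^c$ has positive measure.

By maximality, every self-stress has density zero almost everywhere on $U$. In particular, Lebesgue measure is singular to $\mu|_U$.

Let $T$ be closable and let $\rho_t$ be an even mollifier of radius $t$. A smooth periodic $g$ with $\|D^mg\|_\infty\le1$ has gradient bounded by a constant, so $\|g-g*\rho_t\|_\infty\le Ct$. Closability therefore implies
$$\varepsilon_t:=\sup_{\|D^mg\|_\infty\le1}\Big|\int D^mg\cdot d(T-T*\rho_t)\Big|\longrightarrow0 .$$
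By the Hahn–Banach and Riesz theorems, there is a measure $E_t$ with $\|E_t\|\le\varepsilon_t$ such that $T-T*\rho_t-E_t$ is a self-stress. Both this self-stress and $T*\rho_t$ have $\mu$-density zero on $U$. Hence $\int_U|dT/d\mu|\,d\mu\le\varepsilon_t$, and we let $t\to0$. $\square$

### D.2 Flattening a bump

**Lemma 5.** *Let $U$ be as in Lemma 4, let $O$ be an open ball, and let $\varphi\in C_c^\infty(O)$ satisfy $\|D^m\varphi\|_\infty\le1$. For every $\varepsilon>0$ there is $\psi\in C_c^\infty(O)$ with*
$$\|\psi-\varphi\|_\infty\le\varepsilon,\qquad \|D^m\psi\|_\infty\le3,\qquad \int_U|D^m\psi|\,d\mu\le\varepsilon .$$

*Proof.* In the space $L^1(\mu|_U;\mathbb R^N)\times C(\mathbb T^d;\mathbb R^N)\times C(\mathbb T^d)$, consider the subspace $\{(D^m\psi,D^m\psi,\psi):\psi\in C^\infty\}$ and the open convex set
$$\{(g_1,g_2,g_3):\ \|g_1\|_1<\varepsilon,\ \|g_2\|_\infty<2,\ \|g_3-\varphi\|_\infty<\varepsilon\}.$$
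Suppose that they are disjoint. Then a nonzero continuous functional vanishes on the first and is positive on the second. It is represented by a bounded vector field $H$ on $U$, a vector measure $A$ and a scalar measure $\lambda$. Positivity gives
$$\int\varphi\,d\lambda\ \ge\ \varepsilon\|H\|_\infty+2\|A\|+\varepsilon\|\lambda\| . \tag{8}$$
Vanishing on the subspace says that $T=H\mu|_U+A$ satisfies $\int D^m\psi\cdot dT=-\int\psi\,d\lambda$ for all smooth $\psi$. So $T$ is closable, and by Lemma 4 it is singular to $\mu|_U$. Therefore
$$\|A\|=\|T-H\mu|_U\|\ge\|T\|\ge\Big|\int\varphi\,d\lambda\Big| .$$
Together with (8), this forces $H$, $A$ and $\lambda$ to vanish, a contradiction.

Letting $\varepsilon\to0$, we obtain smooth $\psi_j$ such that $\psi_j-\varphi$ is a null sequence, $\|D^m\psi_j\|_\infty<2$, and $\int_U|D^m\psi_j|\,d\mu\to0$. Take $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near the support of $\varphi$. Then $\Gamma(\chi,\psi_j)\to\Gamma(\chi,\varphi)=0$ uniformly, so $\psi=\chi\psi_j$ works for large $j$. $\square$

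### D.3 One hard target

By its definition, $h_n$ is $1$-Lipschitz, is at least $n^{-1/(2m)}$, and tends to zero uniformly on $\operatorname{supp}\mu$.

**Packing.** For a compact set $F\subset\operatorname{supp}\mu$ and large $n$, there are finitely many disjoint balls $B(z_i,r_i)$ with $z_i\in F$ and $r_i=h_n(z_i)/2$ such that
$$\sum_i\mu(B(z_i,r_i/2))\ge c_d\,\mu(F). \tag{9}$$
To see this, cover $F$ by balls $B(z,h_n(z)/4)$, choosing each new center in the part of $F$ not yet covered. If the doubles of two such balls meet, their radii are within a factor three, because $h_n$ is $1$-Lipschitz. So the doubles that meet the one centered at $z$ have centers within $2h_n(z)$ of $z$, and these centers are at least $h_n(z)/12$ apart. Their number is bounded in terms of $d$. The doubles thus split into a bounded number of disjoint families, one of which satisfies (9).

**Construction.** Fix a smooth $\varphi$, compactly supported in the open unit ball, and $\kappa>0$ such that $\|D^m\varphi\|_\infty\le1$ and $\varphi\ge2\kappa$ on $B(0,1/2)$. We build open sets $\mathbb T^d=O_0\supset O_1\supset\cdots$ with $\mu(U\setminus O_k)\le(1-2^{-k})\mu(U)/4$.

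At stage $k$, take a compact $F_k\subset U\cap O_{k-1}\cap\operatorname{supp}\mu$ with $\mu(F_k)\ge\mu(U)/2$. Choose $n_k>n_{k-1}$ so large that the balls $B(z_{ki},r_{ki})$ of the packing for $F_k$ and $n_k$ lie in $O_{k-1}$ and have radii below $2^{-k-2}$. Apply Lemma 5 to each function $r_{ki}^m\varphi((\cdot-z_{ki})/r_{ki})$. This gives smooth $\psi_{ki}$, supported in the respective balls, such that
$$|\psi_{ki}|\le Cr_{ki}^m,\qquad \psi_{ki}\ge\kappa r_{ki}^m\ \text{ on }B(z_{ki},r_{ki}/2),$$
and such that the continuous function $\Lambda_k=\sum_i|D^m\psi_{ki}|$ satisfies
$$\Lambda_k\le3,\qquad \int_U\Lambda_k\,d\mu\le4^{-k-1}\mu(U).$$
Put $O_k=O_{k-1}\cap\{\Lambda_k<2^{-k}\}$. By Markov's inequality this removes at most $2^{-k}\mu(U)/4$ of the mass of $U$, so the induction continues.

If $\Lambda_k(x)>0$, then $x\in O_{k-1}$, and so $\sum_{j<k}\Lambda_j(x)\le1$. Hence $\sum_k\Lambda_k\le4$ everywhere. For any bits $\theta_{ki}\in\{0,1\}$, the uniformly convergent series
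$$f_\theta=\tfrac14\sum_{k,i}\theta_{ki}\psi_{ki}$$
therefore belongs to $W^m$ and has $\|D^mf_\theta\|_\infty\le1$.

**Testing.** Let the bits be independent and fair. Fix $k$, $i$ and all bits other than $\theta_{ki}$. Since $r_{ki}<h_{n_k}(z_{ki})$, the two possible laws of $n_k$ observations have Kullback–Leibler divergence
$$\frac{n_k}{32\sigma^2}\int\psi_{ki}^2\,d\mu\le\frac{C}{\sigma^2}\,n_k\,\mu(B(z_{ki},r_{ki}))\,r_{ki}^{2m}\le\frac C{\sigma^2}.$$
At any $x\in B(z_{ki},r_{ki}/2)$, the two target values differ by at least $\kappa r_{ki}^m/4$, while $h_{n_k}(x)\le3r_{ki}$. Put $c_1=\kappa3^{-m}/8$. By the Bretagnolle–Huber inequality, the probability of an error of at least $c_1h_{n_k}(x)^m$ at $x$, averaged over $\theta_{ki}$, is at least $\frac14e^{-C/\sigma^2}$.

Average over the other bits and over $x$, and use (9). For every $k$ this gives
$$\mathbb E_\theta\,\mathbb P_{f_\theta}\big(|\hat f_{n_k}(X)-f_\theta(X)|\ge c_1h_{n_k}(X)^m\big)\ \ge\ \tfrac18c_d\,e^{-C/\sigma^2}\mu(U).$$
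By the reverse Fatou lemma, for some $\theta$ the limit superior of these probabilities is at least the right-hand side. $\square$

## E. Proof of Theorem 2

### E.1 Singular linear features

Let $M$ be a self-stress of order $m$ with $\mu\ll|M|$, and put $P_x=(dM/d\mu)(x)$. The measure $P_x\,d\mu(x)$ is the restriction of $M$ to a Borel set, so it is closable.

Fix $\omega\in\Omega$ and a compact Lebesgue null set $E\subset\mathbb T$. Choose smooth $\chi_j:\mathbb T\to[0,1]$ with $\chi_j=1$ on $E$ and $\int\chi_j\to0$. Let $F_j$ be the periodic function of mean zero with $F_j^{(m)}=\chi_j-\int\chi_j$. Then $g_j(x)=F_j(\omega\cdot x)$ is a null sequence, and
$$P_x\cdot D^mg_j(x)=P_x(\omega)\,F_j^{(m)}(\omega\cdot x).$$
Testing against the closable measure $1_E(\omega\cdot x)\operatorname{sign}(P_x(\omega))\,P_x\,d\mu(x)$ gives
$$\int1_E(\omega\cdot x)\,|P_x(\omega)|\,d\mu(x)=0 .$$
The law of $\omega\cdot X$ is singular, so such sets $E$ exhaust it. As $\Omega$ is countable, for almost every $x$ the nonzero polynomial $P_x$ vanishes on all of $\Omega$. Hence $m\ge\deg\Omega$, which proves (a).

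### E.2 The distribution

Choose $\omega_k\in\Omega$ so that $\sum_{k:\,\omega_k=\omega}1/k=\infty$ for each $\omega\in\Omega$. Choose positive integers $\lambda_k$ so that $\xi_k=\lambda_k\omega_k$ satisfies $|\xi_k|\ge8^k|\xi_{k-1}|$ for $k\ge2$. Put $b_k=1/(2\sqrt k)$ and
$$p_k(x)=\prod_{j\le k}\big(1+b_j\cos(2\pi\xi_j\cdot x)\big).$$
The sums $\sum_j\epsilon_j\xi_j$ with $\epsilon_j\in\{-1,0,1\}$ are distinct. So each $p_k$ is a probability density, and each Fourier coefficient is eventually constant in $k$. Let $\mu$ be the weak limit.

**Singular features.** By the Fourier coefficients of $\mu$, the variables $\cos(2\pi\xi_k\cdot X)$ are uncorrelated and have means $b_k/2$. Fix $\omega\in\Omega$ and consider
$$S_J(t)=\frac{\sum b_k\cos(2\pi\lambda_kt)}{\sum b_k^2},$$
where both sums run over $k\le J$ with $\omega_k=\omega$. The denominator diverges. Hence $S_J\to1/2$ in $L^2$ of the law of $\omega\cdot X$, while $S_J\to0$ in $L^2$ of Lebesgue measure. Passing to a subsequence that converges almost everywhere for both measures shows that they are mutually singular. By part (a), $m^*(\mu)\ge\deg\Omega$.

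**The critical order.** Suppose $m=\deg\Omega<\infty$, and let $P\ne0$ be homogeneous of degree $m$ and vanish on $\Omega$. The Fourier coefficients of $p_k-p_{k-1}$ have absolute sum at most $2^k$. Each of its frequencies $\zeta$ lies within $2\cdot8^{-k}|\xi_k|$ of $\pm\xi_k$. Since $P(\pm\xi_k)=0$, this gives $|P(\zeta)|\le C8^{-k}|\zeta|^m$.

The Fourier coefficient of a smooth $g$ at $\zeta\neq0$ is at most $C\|D^mg\|_\infty|\zeta|^{-m}$ in modulus. Therefore
$$\Big|\int(P(D)g)\,(p_k-p_{k-1})\,dx\Big|\le C4^{-k}\|D^mg\|_\infty .$$
Summing over the indices beyond $k$, and integrating by parts against $p_k$, we obtain
$$\Big|\int P(D)g\,d\mu\Big|\le\|P(D)p_k\|_1\,\|g\|_\infty+C4^{-k}\|D^mg\|_\infty\qquad\text{for every }k .$$
So the vector measure $P\mu$ is closable. It is not singular to any nonzero restriction of $\mu$, and Lemma 4 yields $m^*(\mu)\le m$.

**Local uniformity.** Put $t_k=(|\xi_k||\xi_{k+1}|)^{-1/2}$. For small $r$, choose $k$ with $t_k\le r<t_{k-1}$. Then
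$$r|\xi_{k-1}|\le8^{-k/2},\qquad r|\xi_{k+1}|\ge8^{k/2}.$$
Write $\mu=p_k\tau_k$, where $\tau_k$ is the weak limit of the products of the factors with $j>k$. Since $|\nabla\log p_{k-1}|\le C|\xi_{k-1}|$ and $b_k\to0$, we have $p_k(x+ry)/p_k(x)\to1$, uniformly in $x$ and in bounded $y$.

All nonzero frequencies of $\tau_k$ have norm at least $|\xi_{k+1}|/2$. So for small $r$, the positive measure $r^{-d}\tau_k(x+r\,\cdot)$ agrees with Lebesgue measure on all Schwartz functions whose spectrum lies in a given compact set. Testing with the translates of one nonnegative such function bounds the masses of unit balls uniformly. Functions with compact spectrum are dense in the Schwartz space, so these measures converge vaguely to Lebesgue measure, uniformly in $x$. Thus $\mu$ is locally uniform, and for all small $r$,
$$\mu(B(x,r))\asymp p_k(x)\,r^d. \tag{10}$$

**Moderate variation.** Let $|x-y|=Rr$. The factors with $|\xi_j|Rr\le1$ together contribute a bounded amount to $p_k(x)/p_k(y)$, because the $|\xi_j|$ grow geometrically. Since $r|\xi_{k-1-i}|\le8^{-i(i+1)/2}$, there are at most $C\sqrt{\log(2+R)}$ other indices $j\le k$. Each contributes a factor of at most three. By (10), for every $a>0$,
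$$\frac{\mu(B(x,r))}{\mu(B(y,r))}\le C\exp\big(C\sqrt{\log(2+R)}\big)\le C_a(1+R)^a .$$
For $r$ bounded away from zero, the ball masses are bounded below by (10), and the same bound holds. This proves (b).

### E.3 All orders occur

Let $d\ge2$. For finite $m_0$, let $\Omega$ consist of the nonzero integer points of $m_0$ distinct rational hyperplanes through the origin. A polynomial vanishing on $\Omega$ vanishes on each hyperplane, so it is divisible by the product of their $m_0$ linear forms. That product itself vanishes on $\Omega$, so $\deg\Omega=m_0$. For $m_0=\infty$, take $\Omega=\mathbb Z^d\setminus\{0\}$. Part (b) and Theorem 1 now give the last assertion of Theorem 2. $\square$
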